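# A Sharp Condition-Number Threshold for Evtushenko's Total Gradient Method with Bilinear Coupling

Claude

*Autonomous unpublished manuscript*

## Introduction

Evtushenko [1] proved local convergence of four gradient-type flows on a Lagrangian with squared multipliers. We ask how far this result can be made global when the objective is strongly convex with condition number $\kappa$ and the constraints are linear, with independent active gradients.

Three of the flows converge for every $\kappa$, provided the inequality multipliers start nonzero. The remaining one, now called total gradient descent–ascent, does not. With equality constraints it converges globally on all such problems if and only if

$$\kappa\le\kappa_*=17+12\sqrt2=33.97\ldots$$

The same constant is exact for bilinearly coupled saddle problems with an arbitrary concave term. For every larger $\kappa$ we construct a problem with four variables and two constraints on which the flow has an attracting limit cycle. For inequalities treated by squared multipliers, we show only that the threshold lies between $9+4\sqrt5=17.94\ldots$ and $\kappa_*$.

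## §1. Statement of the problem and description of the methods

Consider the problem

$$\text{minimize } F(x)\quad\text{subject to}\quad g(x)=0,\quad h(x)\le0,\quad x\in E_n, \tag{1}$$

where $g$ and $h$ are affine vector functions and $F$ is twice continuously differentiable. We write $G=F_{xx}(x)$ and assume throughout that

$$\mu I\preceq F_{xx}(x)\preceq LI\quad\text{for all }x,\qquad \mu>0,\quad \kappa=L/\mu . \tag{2}$$

A dot between vectors denotes the scalar product. The Lagrangian of [1], and the point obtained from $x$ by one Newton step on it, are

$$H(x,p,w)=F(x)+p\cdot g(x)+\sum_i w_i^2h_i(x),\qquad \hat x=x-G^{-1}H_x .$$

For affine constraints, all four methods change the multipliers according to

$$\dot p=g(\tilde x),\qquad \dot w_i=2w_ih_i(\tilde x). \tag{3}$$

They differ in the point $\tilde x$ and in the equation for $x$.

| Method | Formula in [1] | $\dot x$ | $\tilde x$ |
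|---|---|---|---|
| I | (4) | $-H_x$ | $x$ |
| II | (5) | $-H_x$ | $\hat x$ |
| III | (6) | $-H_x-G^{-1}(H_{xp}\dot p+H_{xw}\dot w)$ | $x$ |
| IV | (7) | $-G^{-1}H_x$ | $\hat x$ |

Our main subject is method II. We study it also for the problem

$$\max_{u\in E_m}\ \min_{x\in E_n}P(x,u),\qquad P(x,u)=F(x)+u\cdot Ax-\Psi(u), \tag{4}$$

where $A$ is any $m\times n$ matrix and $\Psi$ is any closed proper convex function. Here the method reads

$$\dot x=-F_x-A^Tu,\qquad \dot u\in A\hat x-\partial\Psi(u),\qquad \hat x=x+G^{-1}\dot x . \tag{5}$$

A solution of (5) is a locally absolutely continuous function $z=(x,u)$ on $[0,\infty)$ that satisfies (5) almost everywhere.

If $\Psi$ is linear, (5) is exactly method II for equality constraints. Its right-hand side is then continuous and of linear growth, so all local solutions extend to $[0,\infty)$. Adding to $\Psi$ the indicator function of an orthant gives inequality constraints, treated by the ordinary Lagrangian with projection.

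Method I is a smooth form of the flow of Arrow, Hurwicz and Uzawa [3], and its global convergence is known (see [4]). Methods II–IV come from [2]. Method II reappeared as Stackelberg gradient dynamics [5], and method III as "follow the ridge" [6]. Local rates for both are given in [7], where it is observed that their Jacobians at the solution have the same spectrum. Global results for systems like III are in [8].

For updates of type II, the nonlocal results known to us require $u$ to move slowly relative to $x$, by a factor depending on the problem (see for example [9]). We know of no earlier example in which II cycles on a convex–concave function. The recent examples of cycling in [10, 11] concern plain descent–ascent on functions that are not convex–concave.

If $F$ is quadratic, $\hat x$ minimizes $P(\cdot,u)$ exactly, and $u$ follows the gradient flow of the dual function whatever $\kappa$ may be. The threshold is therefore a nonlinear effect, which linearization at the solution cannot detect.

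## §2. Proofs of global convergence

We begin with three lemmas on system (5). Suppose that $\kappa\le\kappa_*$ and that $P$ has a saddle point. Move this point to the origin and absorb the resulting affine terms into $F$ and $\Psi$. Multiplying $P$ by a positive constant only changes the unit of time. Since $\kappa_*=(3+2\sqrt2)^2$, we may assume

$$F_x(0)=0,\qquad \Psi\ge\Psi(0)=0,\qquad (3-2\sqrt2)I\preceq G\preceq(3+2\sqrt2)I. \tag{6}$$

**Lemma 1:** For any vector $v$, with $a=Gv$ and $b=G^{-1}v$,

$$N:=2v\cdot(a+b)-4|v|^2-\tfrac14|a-b|^2\ge0 .$$

**Proof:** The matrix $K=\frac12(G+G^{-1})$ has its spectrum in $[1,3]$, and $\frac14(G-G^{-1})^2=K^2-I$. Hence $N=v\cdot(K-I)(3I-K)v\ge 0$. ∎

Fix a solution of (5). Put $v=\dot x$ and $\psi=A\hat x-\dot u$, so that $\psi\in\partial\Psi(u)$. Let $r=2+\sqrt5$, which satisfies $r-1/r=4$. Define three running averages, all equal to zero at $t=0$, by

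$$\dot{\bar u}=r(u-\bar u),\qquad \dot{\bar x}=(\hat x-\bar x)/r,\qquad \dot{\bar\psi}=(\psi-\bar\psi)/r .$$

The next lemma is a finite-interval form of one of the noncausal multiplier inequalities of Zames and Falb [12]. For the use of such inequalities in optimization see [13].

**Lemma 2:** For every $T\ge0$,
$$\int_0^T(u-\bar u)\cdot(\psi-\bar\psi)\,dt\ge0.$$

**Proof:** By (6), $\Psi$ and its conjugate $\Psi^*$ are nonnegative and vanish at zero. Since $\Psi(u)+\Psi^*(\psi)=u\cdot\psi$, both terms are locally integrable in $t$. Define scalars by

$$\dot\varphi_1=r(\Psi(u)-\varphi_1),\qquad \dot\varphi_2=(\Psi^*(\psi)-\varphi_2)/r,\qquad \varphi_1(0)=\varphi_2(0)=0 .$$

The vector $\bar u(t)$ is a weighted mean of $0$ and the past values of $u$, and $\varphi_1(t)$ is the same mean of the values of $\Psi$. Jensen's inequality gives $\varphi_1\ge\Psi(\bar u)$, and likewise $\varphi_2\ge\Psi^*(\bar\psi)$. By Fenchel's inequality,
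$$V=\varphi_1+\varphi_2-\bar u\cdot\bar\psi\ge0.$$
Since $\psi\in\partial\Psi(u)$ and $u\in\partial\Psi^*(\psi)$, we also have

$$\dot\varphi_1\le r\,\psi\cdot(u-\bar u),\qquad \dot\varphi_2\le u\cdot(\psi-\bar\psi)/r .$$

Thus $\dot V\le(r+1/r)(u-\bar u)\cdot(\psi-\bar\psi)$. It remains to integrate from $V(0)=0$. ∎

Introduce the vectors

$$e=u-\bar u,\qquad \zeta=A\bar x-\bar\psi,\qquad d=re-\zeta,$$
$$\eta=-A^Te,\qquad \alpha=\eta-v,\qquad \beta=x-\bar x,$$

and the positive definite form $\Theta(\alpha,\beta)=\frac12(r|\alpha|^2+2\alpha\cdot\beta+r|\beta|^2)$.

**Lemma 3:** The function $W=\Theta(\alpha,\beta)+\Theta(e,-\zeta)$ satisfies
$$W(T)+\int_0^T|d|^2dt\le W(0).$$

**Proof:** Let $a,b,N$ be as in Lemma 1. We have $\dot v=-a-A^T\dot u$ and $\hat x-\bar x=b+\beta$. Consequently

$$\dot\alpha=a-r(v+\alpha),\quad \dot\beta=v-\frac{b+\beta}{r},\quad \dot e=\dot u-re,\quad \dot\zeta=\frac{\dot u-\zeta}{r}. \tag{7}$$

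We claim that

$$\frac d{dt}\Theta(\alpha,\beta)=4(v+\alpha)\cdot(b+\beta)-N-\Big|2v-\frac{a-b}2+r\alpha+\beta\Big|^2, \tag{8}$$

$$\frac d{dt}\Theta(e,-\zeta)=4e\cdot(\dot u-\zeta)-|d|^2. \tag{9}$$

Indeed, by (7) and $r-1/r=4$, each side of (8) equals

$$\alpha\cdot(ra-4rv-b/r)+\beta\cdot(a-b)-r^2|\alpha|^2-(r+1/r)\,\alpha\cdot\beta-|\beta|^2,$$

and each side of (9) equals
$$4e\cdot\dot u-r^2|e|^2+(r+1/r)\,e\cdot\zeta-|\zeta|^2.$$

Now $v+\alpha=-A^Te$ and $A(b+\beta)=(\dot u-\zeta)+(\psi-\bar\psi)$. Adding (8) and (9) and applying Lemma 1, we obtain

$$\dot W\le-|d|^2-4e\cdot(\psi-\bar\psi).$$

Lemma 2 completes the proof. ∎

**Theorem 1:** Let (2) hold with $\kappa\le17+12\sqrt2$, and let the function $P$ in (4) have a saddle point. Then every solution of (5) converges to a saddle point $z_*$. If the rows of $A$ are linearly independent, then

$$|z(t)-z_*|\le C\exp(-\gamma t)\,|z(0)-z_*|,$$

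where $C,\gamma>0$ depend only on $\mu$, $L$ and $A$.

**Proof:** Assume (6) and put $\rho=|z(0)|$. Let $\|\cdot\|$ be the norm in $L^2(0,T)$. The letter $C$ denotes constants that depend only on $\mu,L,A$.

At $t=0$ we have $e=u$, $\zeta=0$, $\alpha=F_x$ and $\beta=x$. Lemma 3 therefore gives

$$|e(t)|+|\zeta(t)|+\|d\|\le C\rho .$$

Put $k=(r\zeta-e)/4$. By (7), $\dot k=d/4$, and directly $e=d/4+k/r$. Hence the derivative of $\bar u-rk$ is $k$. For $s=A^T(\bar u-rk)$ and $y=A^Tu$ it follows that

$$\eta=-\ddot s-\dot s/r,\qquad y=s+(r+1/r)\dot s+\ddot s,\qquad |s(0)|+|\dot s(t)|+\|\ddot s\|\le C\rho. \tag{10}$$

We shall estimate everything in terms of $X=\rho+\|\dot s\|$, and then estimate $X$.

By (10), $\|\eta\|\le CX$. The first equation of (7) can be written as $\dot\alpha=-G\alpha+(G-rI)\eta$. Multiplying it by $\alpha$ and integrating gives $\|\alpha\|\le CX$. Thus $\|v\|\le CX$.

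Next, $y=-F_x-v$ and $u\cdot\psi\ge\Psi(u)$, so

$$\frac d{dt}\frac{|u|^2}2=-(F_x+v)\cdot(x+G^{-1}v)-u\cdot\psi\le-\frac\mu2|x|^2+C|v|^2-\Psi(u).$$

We integrate this inequality and use $|y|\le L|x|+|v|$ and $|x(T)|^2\le\rho^2+2\|x\|\|v\|$. The result is

$$|z(T)|^2+\|x\|^2+\|y\|^2+\int_0^T\Psi(u)\,dt\le CX^2. \tag{11}$$

Now (10) gives $\|s\|\le CX$, and then $|s(T)|^2\le|s(0)|^2+2\|s\|\|\dot s\|\le CX^2$. Integration by parts yields

$$\|\dot s\|^2=s\cdot\dot s\,\Big|_0^T-\int_0^Ts\cdot\ddot s\,dt\le C\rho X .$$

Therefore $X\le C\rho$, and the right side of (11) is at most $C\rho^2$ for all $T$.

The saddle point and the initial time were arbitrary. So for every saddle point $z_*$,

$$|z(t)-z_*|\le C|z(t_0)-z_*|\qquad(t\ge t_0). \tag{12}$$

By (11) there are times $t_j\to\infty$ along which $x$, $A^Tu$ and $\Psi(u)$ tend to zero and $u$ has a limit $u_\infty$. Then $A^Tu_\infty=0$, and $\Psi(u_\infty)=0$ by lower semicontinuity. Thus $(0,u_\infty)$ is a saddle point, and by (12) the whole solution converges to it.

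If the rows of $A$ are independent, then $|u|\le C|y|$, and (11) and (12) give

$$T|z(t+T)|^2\le C\int_t^{t+T}|z|^2\le C|z(t)|^2 .$$

For a fixed large $T$, the norm of $z$ is halved on every interval of length $T$. Together with (12), this gives the exponential estimate. ∎

We now return to squared multipliers. The known case of method I is included for comparison.

**Theorem 2:** Let (2) hold and let problem (1) be feasible. Suppose that the gradients of the equality constraints and of the active inequality constraints are linearly independent at the solution $x_*$. Let $p_*,\lambda_*$ be the Kuhn–Tucker multipliers, and let $w_i(0)\ne0$ for all $i$. Then methods I, III and IV give
$$x\to x_*,\qquad p\to p_*,\qquad w_i^2\to\lambda_{*i}$$
for every $\kappa$. The same holds for method II if $\kappa<9+4\sqrt5$.

**Proof:** Take $x_*=0$ and put $\lambda_i=w_i^2$. By (3), $\dot\lambda_i=4\lambda_ih_i(\tilde x)$, so $\lambda_i$ stays positive. Let

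$$f=F+p_*\cdot g+\lambda_*\cdot h-F(0),\qquad y=g_x(p-p_*)+h_x(\lambda-\lambda_*),$$

where the columns of $g_x$ and $h_x$ are the constraint gradients. Then $f(0)=0$, $f_x(0)=0$ and $H_x=f_x+y$. We use the standard entropy function

$$\mathcal E(p,\lambda)=\tfrac12|p-p_*|^2+\tfrac14\sum_i\big[\lambda_i-\lambda_{*i}-\lambda_{*i}\ln(\lambda_i/\lambda_{*i})\big],$$

omitting the logarithmic term when $\lambda_{*i}=0$. It is nonnegative, has bounded sublevel sets, and satisfies

$$\dot{\mathcal E}=y\cdot\tilde x+\lambda\cdot h(0)\le y\cdot\tilde x. \tag{13}$$

We first show, for each method, that the solution is bounded and $\int_0^\infty|x|^2dt<\infty$.

*Method I.* The derivative of $\frac12|x|^2+\mathcal E$ is at most $-x\cdot f_x\le-\mu|x|^2$.

*Method III.* Here $\frac d{dt}H_x=-GH_x$, as in [8], so $H_x$ decays exponentially. By (13),
$$\dot{\mathcal E}\le-\frac\mu2|x|^2+\frac1{2\mu}|H_x|^2.$$
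Hence $x$ is square integrable and the multipliers are bounded. Then $f_x=H_x-y$ is bounded, and so is $x$.

*Method IV.* Here $\hat x=x+\dot x$. The variables $p'=p-g(x)$ and $\lambda_i'=\lambda_i\exp(-4h_i(x))$ therefore obey the multiplier equations with $\tilde x=x$. Let $B=x\cdot f_x-f$, so that $B\ge\frac\mu2|x|^2$. By the equality in (13), the derivative of $B+\mathcal E(p',\lambda')$ is

$$-x\cdot f_x-|g(x)|^2-(\lambda-\lambda')\cdot h(x)+\lambda\cdot h(0).$$

This is at most $-\mu|x|^2$, because $\lambda_i-\lambda_i'$ has the sign of $h_i(x)$.

*Method II.* Let $\tau=(1+\sqrt5)/2$, so that $\tau^6=9+4\sqrt5$, and put $c=\tau^5$. Multiplying $F,g,h$ by a common positive constant only rescales time, so we may assume $\mu=\tau^{-6}$ and $L<1$. Since $|f_x|^2/(2L)\le f\le L|x|^2/2$,

$$B=\big(\tfrac12|x|^2-f\big)+c\big(f-\tfrac12|f_x|^2\big)\ge\tfrac12(1-L)|x|^2 .$$

With $v=\dot x$ and $\pi(s)=1-(c-1)s^2+cs^4$, inequality (13) gives

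$$\dot B+\dot{\mathcal E}\le-x\cdot f_x-|G^{-1/2}v|^2-f_x\cdot ZG^{-1/2}v,\qquad Z=G^{-1/2}\pi(G^{1/2}).$$

For $\tau^{-3}\le s\le1$ we have

$$\pi(s)+2s=c(1+s)(s-\tau^{-1})^2(s+\tau^{-3})\ge0,$$
$$\pi(s)-2s=(1-s)\big[1-s-cs^2(1+s)\big]\le0,$$

since the last bracket decreases and vanishes at $s=\tau^{-3}$. The spectral norm of $Z$ is therefore at most 2. Using $|f_x|^2\le L\,x\cdot f_x$, we obtain

$$\dot B+\dot{\mathcal E}\le-x\cdot f_x+|f_x|^2\le-(1-L)\mu|x|^2 .$$

In all four cases the solution is bounded. It thus exists for all $t\ge0$ and is Lipschitz in $t$, and $\dot x$ is uniformly continuous. Square integrability gives $x\to0$, and Barbalat's lemma gives $\dot x\to0$. So $H_x\to0$, which for method III was already known. Consequently $y\to0$ and $\tilde x\to0$. For an inactive constraint, $h_i(\tilde x)$ has a negative limit, so $\lambda_i\to0$. The remaining multipliers converge by $y\to0$ and linear independence. ∎

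## §3. An example with a limit cycle

We show that the constant in Theorem 1 cannot be increased. The example is invariant under a group of rotations, a device used for the heavy-ball method in [14].

Let $e_1,\dots,e_4$ be the coordinate vectors of $E_4$. Put

$$J(x_1,x_2,x_3,x_4)=(-x_2,x_1,-x_4,x_3),\qquad R_\theta=\exp(\theta J),$$
$$x^\circ=-e_2,\qquad a=(2,0,1,-2).$$

The circle $R_\theta x^\circ$ has tangent $Jx^\circ=e_1$ at $x^\circ$. Let $\mathcal N$ be the orthogonal complement of $e_1$, and let $\Pi_{\mathcal N}$ be the orthogonal projector onto it. We use the matrices

$$G_0=\begin{pmatrix}2&0&1&-2\\0&1&0&0\\1&0&2&-2\\-2&0&-2&3\end{pmatrix},\qquad Q=\begin{pmatrix}2&0&1&-2\\0&2&2&1\\1&2&4&0\\-2&1&0&4\end{pmatrix}.$$

Both send $e_1$ to $a$. The eigenvalues of $G_0$ are $1,1,3\pm2\sqrt2$, so its condition number is exactly $\kappa_*$. Its inverse is obtained by replacing each entry $-2$ by $2$. The matrix $Q$ commutes with $J$ and satisfies $(Q-3I)^2=6I$, so its eigenvalues $3\pm\sqrt6$ lie between the extreme eigenvalues of $G_0$.

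**Lemma 4:** Let $G$ be a symmetric matrix with $Ge_1=a$, and let the spectra of $G$ and $Q$ lie in the open interval $(\mu,L)$. Put $b=G^{-1}e_1$, and let $S$ be any symmetric matrix with $Se_1=(JG-GJ)b$. Then there is an infinitely differentiable function $F$ on $E_4$ that satisfies (2), is invariant under all $R_\theta$, equals $\frac12x\cdot Qx$ near the origin and outside a bounded set, and has

$$F_x(x^\circ)=-Ja,\qquad F_{xx}(x^\circ)=G,\qquad F'''(x^\circ)[b,\cdot,\cdot]=S .$$

**Proof:** Points near the circle have the form $x=R_\theta(x^\circ+\xi)$ with a unique small $\xi\in\mathcal N$. The map $\xi(x)$ is smooth and rotation invariant, and its derivative at $x^\circ$ is $\Pi_{\mathcal N}$.

Choose a smooth function $\omega_0$ with values in $[0,1]$, equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$. For small $\delta>0$ put $\omega(\xi)=\omega_0(-\delta\ln|\xi|)$, with $\omega(0)=1$. This function equals 1 near zero and vanishes for $|\xi|\ge\exp(-1/\delta)$. Its first and second derivatives are $O(\delta/|\xi|)$ and $O(\delta/|\xi|^2)$. With a cubic form $q$ on $\mathcal N$, define

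$$F(x)=\tfrac12x\cdot Qx+\omega(\xi)\big[\tfrac12\xi\cdot(G-Q)\xi+q(\xi)\big],$$

where the second term is zero away from the circle.

Since $(G-Q)e_1=0$, we have $\Pi_{\mathcal N}(G-Q)\Pi_{\mathcal N}=G-Q$. Hence $F_x(x^\circ)=Qx^\circ=-Ja$ and $F_{xx}(x^\circ)=G$. For fixed $q$, uniformly on the support of $\omega$,

$$F_{xx}(x^\circ+\xi)=(1-\omega)Q+\omega G+O(\delta).$$

By invariance, (2) holds everywhere when $\delta$ is small.

It remains to choose $q$ independently of $\delta$. Differentiating $F_{xx}(R_\theta x^\circ)=R_\theta GR_\theta^T$ gives
$$F'''(x^\circ)[e_1,\cdot,\cdot]=JG-GJ.$$
By symmetry of the third derivative, $F'''(x^\circ)[b,\cdot,\cdot]$ has the same first row and column as $S$. For $\xi\in\mathcal N$,

$$F'''(x^\circ)[b,\xi,\xi]=(b\cdot e_1)\,\xi\cdot(JG-GJ)\xi+2\,q_\xi(\xi)\cdot\Pi_{\mathcal N}b .$$

Here $\Pi_{\mathcal N}b\ne0$, because $e_1$ is not an eigenvector of $G$. Every quadratic form is the derivative of some cubic form along a given nonzero vector. We can therefore choose $q$ so that the right side equals $\xi\cdot S\xi$. ∎

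**Theorem 3:** Let $L/\mu>17+12\sqrt2$. There are an infinitely differentiable function $F$ on $E_4$ satisfying (2) and a $2\times4$ matrix $A$ of rank 2 such that method II, applied to

$$\text{minimize }F(x)\quad\text{subject to}\quad Ax=0,$$

has a hyperbolic attracting periodic orbit. In particular, it fails to converge from a nonempty open set of starting points.

**Proof:** After rescaling time we may assume $\mu L=1$. The spectra of $G_0$ and $Q$ then lie in $(\mu,L)$.

*The data.* Let $c_1=(0,-5,4,2)$ and $c_2=(1,0,0,1)$. Both are orthogonal to $a$. For small $\varepsilon>0$ define $G_\varepsilon$ by

$$G_\varepsilon^{-1}=G_0^{-1}+\varepsilon(c_1c_2^T+c_2c_1^T).$$

Its spectrum lies in $(\mu,L)$, and

$$G_\varepsilon e_1=a,\qquad b_\varepsilon:=G_\varepsilon^{-1}e_1=(2,0,1,2)+\varepsilon c_1 .$$

The first column of

$$S_0=\begin{pmatrix}4&-1&6&-7\\-1&-2&-6&7\\6&-6&0&0\\-7&7&0&0\end{pmatrix}$$

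equals $(JG_0-G_0J)b_0$. Form $S_\varepsilon$ by replacing the first row and column of $S_0$ with $(JG_\varepsilon-G_\varepsilon J)b_\varepsilon$. Let $F$ be given by Lemma 4 for $G_\varepsilon$ and $S_\varepsilon$. Finally, put $Y=a+e_2$ and

$$A=\frac1{\sqrt{5\varepsilon}}\begin{pmatrix}Y^T\\(JY)^T\end{pmatrix}=\frac1{\sqrt{5\varepsilon}}\begin{pmatrix}2&1&1&-2\\-1&2&2&1\end{pmatrix}.$$

The unique saddle point is the origin. We have $A^TA=(2/\varepsilon)\Pi$, where $\Pi$ is the orthogonal projector onto the plane $\mathcal Y$ spanned by $Y$ and $JY$. In the variables $x$ and $y=A^Tu\in\mathcal Y$, the method is

$$\dot x=-F_x-y,\qquad \dot y=\frac2\varepsilon\,\Pi\hat x. \tag{14}$$

This system is invariant under simultaneous rotation of $x$ and $y$ by $R_\theta$.

*The periodic orbit.* Let $y^\circ=JY=Ja-e_1$. At the point $(x^\circ,y^\circ)$,

$$\dot x=Ja-y^\circ=e_1=Jx^\circ,\qquad \hat x=x^\circ+b_\varepsilon=(2,-1,1,2)+\varepsilon c_1 .$$

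Direct multiplication gives $Y\cdot\hat x=-5\varepsilon$ and $JY\cdot\hat x=0$. Hence $\dot y=-Y=Jy^\circ$. By invariance, $(R_tx^\circ,R_ty^\circ)$ is a solution of period $2\pi$.

*Its stability.* Put $x=R_\theta(x^\circ+\xi)$ and $y=R_\theta(y^\circ+\sigma)$, with $\xi\in\mathcal N$ and $\sigma\in\mathcal Y$. System (14) becomes

$$\dot\theta J(x^\circ+\xi)+\dot\xi=-F_x(x^\circ+\xi)-y^\circ-\sigma,$$
$$\dot\theta J(y^\circ+\sigma)+\dot\sigma=\frac2\varepsilon\,\Pi\,\hat x(x^\circ+\xi,\,y^\circ+\sigma).$$

The $e_1$ component of the first equation determines $\dot\theta$. Its linear approximation is $1-e_1\cdot[(G_\varepsilon+J)\xi+\sigma]$. What remains is an autonomous system in the five coordinates $(\xi,\sigma)$, and it suffices to show that its linearization at zero is asymptotically stable.

The first variation of $\hat x=x-F_{xx}^{-1}(F_x+y)$ is

$$\xi-G_\varepsilon^{-1}(G_\varepsilon\xi+\sigma)-G_\varepsilon^{-1}F'''(x^\circ)[\xi,b_\varepsilon,\cdot]=-G_\varepsilon^{-1}(\sigma+S_\varepsilon\xi).$$

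The linearized system is therefore

$$\dot\xi=-\Pi_{\mathcal N}\big[(G_\varepsilon+J)\xi+\sigma\big],\qquad \varepsilon\dot\sigma=-2\Pi G_\varepsilon^{-1}(\sigma+S_\varepsilon\xi)+\varepsilon\,\ell_\varepsilon(\xi,\sigma), \tag{15}$$

where the linear map $\ell_\varepsilon$ stays bounded as $\varepsilon\to0$.

We apply a standard fact (see [15, Chapter 2]). Consider
$$\dot\xi=M_{11}\xi+M_{12}\sigma,\qquad \varepsilon\dot\sigma=M_{21}\xi+M_{22}\sigma,$$
with coefficients continuous at $\varepsilon=0$. If, at $\varepsilon=0$, all eigenvalues of $M_{22}$ and of $M_{11}-M_{12}M_{22}^{-1}M_{21}$ have negative real parts, then the system is asymptotically stable for all small $\varepsilon>0$.

In (15), $M_{22}$ at $\varepsilon=0$ is the restriction of $-2\Pi G_0^{-1}$ to $\mathcal Y$, which is negative definite. To find the second matrix we solve $\Pi G_0^{-1}(\sigma+S_0\xi)=0$ for $\sigma$. This equation says that $\sigma+S_0\xi$ is orthogonal to

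$$G_0^{-1}Y=(1,1,0,0)\quad\text{and}\quad G_0^{-1}JY=(2,2,5,5).$$

The vectors $S_0e_3$, $S_0e_4$ and $S_0e_2+Y=(1,-1,-5,5)$ have this property, so $\sigma=\xi_2Y$. Substitution into the first equation of (15) gives, in the coordinates $(\xi_2,\xi_3,\xi_4)$,

$$M_{11}-M_{12}M_{22}^{-1}M_{21}=-\begin{pmatrix}2&0&0\\1&2&-3\\-2&-1&3\end{pmatrix}.$$

Its eigenvalues $-2$ and $-(5\pm\sqrt{13})/2$ are negative. For small $\varepsilon$, all five nontrivial Floquet multipliers of the orbit thus lie inside the unit circle. ∎

The example satisfies all assumptions of the local convergence theorem in [1]. It also satisfies the global maximin condition stated there after Lemma 4, since $F_{xx}$ and $AF_{xx}^{-1}A^T$ are positive definite everywhere. By Theorem 2, methods I, III and IV solve it from every starting point. Method II differs from method I only by the Newton correction in the multiplier equation, so it is this correction that produces the cycle.

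## §4. Some extensions

The cycle of Theorem 3 is hyperbolic, so an attracting cycle persists under perturbations of the vector field that are small in $C^1$ near it. This carries the example over to other settings.

**Theorem 4:** For every $\kappa>17+12\sqrt2$, convergence fails from a nonempty open set of starting points in each of the following cases, with $F$ satisfying (2).

1. Method II with squared multipliers, on a problem with two linear inequality constraints, independent active gradients and strict complementarity.
2. System (5), for a function $P$ that is strongly convex in $x$ and strongly concave in $u$.
3. The explicit Euler approximation of method II on the problem of Theorem 3, with any sufficiently small constant step.

**Proof:** Take $F$ and $A$ from Theorem 3.

For case 1, let $M>0$ and minimize $F(x)-M\sum_i(Ax)_i$ subject to $h(x)=Ax/(4M)\le0$. The solution is $x_*=0$. Both constraints are active, and $w_{*i}=2M$. In the variables $u_i=w_i^2/(4M)-M$, with $w_i>0$, method II is

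$$\dot x=-F_x-A^Tu,\qquad \dot u_i=(1+u_i/M)(A\hat x)_i .$$

As $M\to\infty$, this system tends in $C^1$ on bounded sets to that of Theorem 3. It therefore has an attracting cycle for large $M$.

For case 2, take $\Psi(u)=\frac\delta2|u|^2$ with small $\delta>0$.

For case 3, choose a compact neighborhood $U$ of the cycle inside its basin of attraction. For some $T$, the flow over time $T$ maps $U$ into the interior of $U$. Euler's approximation converges uniformly on $U$ over bounded time intervals. For every sufficiently small step $\Delta$, then, $\lceil T/\Delta\rceil$ steps map $U$ into itself. The iterates return infinitely often to $U$, which contains no equilibrium, so they cannot converge. ∎

The threshold does not depend on the relative speeds of the two equations in (5). Multiplying the right side of the equation for $u$ by a constant $\nu>0$ gives, after the substitution $u=\sqrt\nu\,u'$, a system of the same form with matrix $\sqrt\nu A$. Thus, for $\kappa\le\kappa_*$ every ratio of speeds gives global convergence, while for $\kappa>\kappa_*$ no ratio chosen from $\mu$ and $L$ alone can guarantee it. The matrix $A$ in our example is large, which is consistent with convergence results that choose $\nu$ small in terms of $A$.

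A bound on third derivatives does not help either. Replacing $F(x)$ by $\varrho^2F(x/\varrho)$ with large $\varrho$ preserves (2), dilates the cycle, and makes $F'''$ uniformly as small as we wish.

One constant remains undetermined. By Theorems 2 and 4, the threshold for method II with squared multipliers and linear inequalities lies in $[\,9+4\sqrt5,\ 17+12\sqrt2\,]$. We have not decided whether it is strictly smaller than $\kappa_*$, up to which Theorem 1 guarantees convergence with projected multipliers.
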